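\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The limits of robust democracy on the planar grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A growing consensus network is weakly democratic if the weight of each fixed agent in the final opinion tends to zero, and democratic if the largest weight does. Fagnani and Delvenne gave conditions under which both properties survive a perturbation of finitely many agents, and asked what happens when the perturbed set grows. We determine how fast it may grow for the simple random walk on the grids $[-n,n]^2$.

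Suppose that a fixed infinite set is perturbed, that the rows stabilize, and that the limit matrix is irreducible. The critical growth of the set for weak democracy is then $2\log^2n-2\log n\log\log n$, up to an additive $O(\log n)$. If we count the total length of the perturbed agents' links instead of the number of agents, the critical growth is of order $n$. For democracy we let the perturbation depend on $n$, but require every agent to retain a fixed fraction of each original weight. The critical number of agents is then $(1+o(1))\log^2n/\log\log n$, and below it we find the exact worst-case exponent of the largest weight.
\end{abstract}

\section{Introduction}

\subsection{Consensus and democracy}

Let $P$ be an irreducible aperiodic stochastic matrix indexed by a finite set of agents. Under the averaging rule $x(t+1)=Px(t)$, every opinion converges to $\sum_i\pi_ix_i(0)$, where $\pi$ is the invariant probability of $P$. The entry $\pi_i$ therefore measures the influence of agent $i$. We call it the consensus weight of $i$, also when $P$ is periodic, since self-confidence removes periodicity without changing $\pi$.

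Consider now matrices $P^{(n)}$ on nested sets of agents, with invariant probabilities $\pi^{(n)}$. The sequence is \emph{democratic} if $\|\pi^{(n)}\|_\infty\to0$, and \emph{weakly democratic} if $\pi^{(n)}_i\to0$ for every $i$ \cite{FD}. Democracy is the condition under which independent errors in the initial opinions average out \cite{GJ}. Weak democracy only forbids one and the same agent from staying influential as the population grows.

\subsection{Growing perturbations and main results}

Fagnani and Delvenne \cite{FD} proved that weak democracy is preserved when the rows in a fixed finite set $W$ are changed, provided that the limit matrices are irreducible. They proved the same for democracy when the original matrices are reversible, with bounded degrees and finitely many conductance values. They asked for convergence rates, and whether $W$ may grow.

We settle how far these two theorems extend on one of their basic examples, the simple random walk on $V_n=[-n,n]^2\cap\Z^2$.

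Theorem \ref{thm:weak} keeps their hypotheses, except that $W$ is infinite. Weak democracy is preserved if, for all large $n$,
\[
|W\cap V_n|\le 2\log^2n-2\log n\log\log n-C_0\log n .
\]
This becomes false when $-C_0$ is replaced by $+C_0$. In the counterexample each agent of $W$ merely adds one link to the origin.

Theorem \ref{thm:dem} concerns perturbations that may depend on $n$ but retain a fixed fraction of every original weight. With $\alpha\log^2n/\log\log n$ perturbed agents, the largest attainable weight is $n^{2\sqrt\alpha-2+o(1)}$ for $\alpha\le1$, and is bounded away from zero for $\alpha>1$.

Both constructions use long links, and Theorem \ref{thm:short} shows that in the setting of Theorem \ref{thm:weak} they cannot be avoided. Weak democracy is preserved whenever the links leaving $W\cap V_n$ have total length at most $\varepsilon_0n$ for all large $n$. If agents can only reweight or lose their existing links, the critical growth thus rises from order $\log^2n$ to order $n$.

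\subsection{Applications and context}

Adding links to a chosen page is the simplest way to manipulate a ranking, while the loss of links in one direction is a typical fault in a sensor network. Both situations are discussed in \cite{FD}. Our results separate them: on the planar grid, a permanently influential agent can be created by polylogarithmically many links of the first kind, but requires linearly many faults of the second.

The closest quantitative work is by Como and Fagnani \cite{CF}. They bound the total variation distance between the original and perturbed weights in terms of a mixing time, an entrance time and an exit probability. On grids they apply this to localized sets of bounded or very slowly growing size. Earlier bounds \cite{AOP} involve the inverse spectral gap, which diverges on grids. Neither approach identifies a threshold.

A related extremal problem, raised by Calvert, Ganguly and Hammond \cite{CGH}, asks for the least positive harmonic measure of a $k$-point subset of $\Z^2$. It is exponentially small in $k$ \cite{CKPZ}, and equals $(2+\sqrt3)^{-2k+O(\sqrt k)}$ \cite{CPZ}. An estimate that loses a constant factor per agent in this way can offset a population of size $n^2$ only while $k=O(\log n)$. The estimates below lose a factor that is exponential in roughly $\sqrt k$.

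Several ingredients are classical. Lemma \ref{lem:picone} is a form of the ground state, or Picone, identity; see \cite{KPP}. That many small holes act like a killing rate given by their capacity is the principle of \cite{CM}. Our construction approximates a subharmonic function by the logarithm of the modulus of an analytic one, in the spirit of \cite{Y}. The proof of Theorem \ref{thm:short} is modelled on Painlev\'e's theorem that sets of zero length are removable for bounded analytic functions \cite{T}. It uses discrete analytic functions \cite{Du} and a variant of the conformal barycenter \cite{DE}.

\subsection{Outline of the paper}

Section \ref{sec:setup} contains the definitions and statements. Section \ref{sec:energy} proves an energy inequality and deduces the robustness parts of Theorems \ref{thm:weak} and \ref{thm:dem}. Section \ref{sec:rings} constructs the matching examples. Section \ref{sec:short} proves Theorem \ref{thm:short}.

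\section{Assumptions, examples, and main results}\label{sec:setup}

\subsection{Grids and the potential kernel}

Let $P^{(n)}$ be the simple random walk on the grid $V_n$, and let $d_x$ be the degree of $x$ in that grid. We write $\tau_y$ and $\tau_y^+$ for hitting and return times, and $B_r=\{x:|x|\le r\}$ for Euclidean balls. Logarithms are natural. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and absolute.

We use the formula $\pi_x=1/\E_x\tau_x^+$ and the standard bound
\begin{equation}\label{eq:hit}
\max_{x,y\in V_n}\E_x\tau_y\le Cn^2\log n\qquad\text{for }P^{(n)},\ n\ge2.
\end{equation}
The latter follows from the commute time identity, as effective resistances in $V_n$ are $O(\log n)$ \cite[Chapters 9 and 10]{LPW}.

For a function on $\Z^2$ put $\Delta f(x)=\sum_{y\sim x}(f(y)-f(x))$, and let $\nabla f$ be its increment along an edge. Set $\D(f,g)=\sum\nabla f\,\nabla g$, counting each edge once, and $\D(f)=\D(f,f)$. Then $\D(f,g)=-\sum_x g\,\Delta f$ if $g$ has finite support, or if $f$ is constant outside a finite set. We fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The cutoffs $\zeta_R(x)=\zeta(|x|/R)$ satisfy $\D(\zeta_R)\le C$.

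The potential kernel $a$ vanishes at $0$, is positive elsewhere, and has the symmetries of the lattice. In our normalization it satisfies \cite[Section 4.4]{LL}
\begin{equation}\label{eq:a}
\Delta a=2\pi\1_{\{0\}},\qquad a(x)=\log|x|+\kappa+O(|x|^{-2})
\end{equation}
for a constant $\kappa$. In particular $|\nabla a|\le C/(1+|x|)$ on the edges at $x$. For $t\ge1$ let $\gamma_t=\min(1,a/t)$. Then
\begin{equation}\label{eq:well}
\D(\gamma_t)\le\frac{2\pi}t,\qquad
\sum_x(1-\gamma_t(x))\le\frac{Ce^{2t}}t,\qquad
\{\gamma_t<\theta\}\subseteq B_{Ce^{\theta t}}\quad(0<\theta\le1).
\end{equation}
Indeed, $\D((t-a)^+)\le-\D(a,(t-a)^+)=2\pi t$, and the other two bounds follow from \eqref{eq:a}.

\subsection{Formulation of the problem}

\begin{definition}
Let $W\subseteq\Z^2$. A \emph{stable perturbation on $W$} is a sequence of irreducible stochastic matrices $\tilde P^{(n)}$ on $V_n$ such that:
\begin{enumerate}
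\item[(i)] the rows indexed by $V_n\setminus W$ are those of $P^{(n)}$;
\item[(ii)] each row, padded with zeros, is eventually constant in $n$;
\item[(iii)] the resulting limit matrix $Q$ on $\Z^2$ is irreducible.
\end{enumerate}
\end{definition}

For finite $W$ these are the assumptions of \cite{FD}. There is no uniform restriction on the number, length or weights of the links leaving an agent of $W$. Invariant probabilities of perturbed matrices are denoted by $\tilde\pi^{(n)}$. The total length of the perturbed agents' links is measured by
\[
\mathcal L(n)=\sum_{w\in W\cap V_n}\ \sum_{y:\,Q_{wy}>0}\|w-y\|_1 .
\]
Irreducibility of $Q$ gives $|W\cap V_n|\le\mathcal L(n)$.

\subsection{Examples}

\begin{example}\label{ex:follow}
An agent $w\ne o$ is a \emph{follower} of $o$ if it adds one link to $o$ and weights its $d_w+1$ links equally. From $w$, the chain jumps to $o$ with probability $1/(d_w+1)$ and otherwise makes an ordinary grid step. By the obvious coupling, adding followers of $o$ can only decrease $\tau_o$. Making the agents of a fixed set $W$ followers of the origin gives a stable perturbation. Every perturbation by followers satisfies $\tilde P^{(n)}\ge\frac23P^{(n)}$ entrywise.
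\end{example}

\begin{example}\label{ex:squares}
Give the edge $xy$ conductance $8^{-j}$ when $2^{j-1}<\max(\|x\|_\infty,\|y\|_\infty)\le2^j$, for $j\ge0$. The associated reversible walks form a stable perturbation on the set of $x$ with $\|x\|_\infty\in\{1,2,4,\dots\}$. Only grid links are used, and $\mathcal L(n)\le64n$. The total conductance is finite, so $\inf_n\tilde\pi^{(n)}_0>0$.
\end{example}

\subsection{Main results}

Put $N_*(n)=2\log^2n-2\log n\log\log n$.

\begin{theorem}\label{thm:weak}
There is an absolute constant $C_0$ with the following properties.
\begin{enumerate}
\item[(a)] If $|W\cap V_n|\le N_*(n)-C_0\log n$ for all large $n$, then every stable perturbation on $W$ is weakly democratic.
\item[(b)] There is a set $W$ with $|W\cap V_n|\le N_*(n)+C_0\log n$ for all large $n$ such that making its agents followers of the origin gives $\inf_n\tilde\pi^{(n)}_0>0$.
\end{enumerate}
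\end{theorem}

When the perturbation depends on $n$, some condition on the weights is needed, since one agent with self-weight $1-n^{-3}$ already destroys democracy.

\begin{theorem}\label{thm:dem}
Fix $\alpha>0$ and $0<\eta<1$, and let $k_n=\alpha\log^2n/\log\log n$.
\begin{enumerate}
\item[(a)] If the stochastic matrices $\tilde P^{(n)}$ satisfy $\tilde P^{(n)}\ge\eta P^{(n)}$ entrywise and differ from $P^{(n)}$ in at most $k_n$ rows, then $\|\tilde\pi^{(n)}\|_\infty\le n^{2\sqrt\alpha-2+o(1)}$.
\item[(b)] For each large $n$ one can choose at most $k_n$ followers of a corner $o$ of $V_n$ so that $\tilde\pi^{(n)}_o\ge n^{2\sqrt\alpha-2-o(1)}$ if $\alpha\le1$, and $\tilde\pi^{(n)}_o\ge c$ if $\alpha>1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:short}
There is an absolute $\varepsilon_0>0$ such that every stable perturbation with $\mathcal L(n)\le\varepsilon_0n$ for all large $n$ is weakly democratic.
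\end{theorem}

By Example \ref{ex:squares}, Theorem \ref{thm:short} is optimal up to the value of $\varepsilon_0$.

The following heuristic, which the proofs do not use, explains the constants. Write $s=\log|x|$ and, for the rest of the paper,
\[
\ell(s)=s-\tfrac12\log s .
\]
Suppose that there are $\mu(s)$ evenly spread followers per unit of $s$. Each acts as a trap of strength inversely proportional to the logarithm of their spacing, which is about $\ell(s)$ in the cases of interest. The walk then reaches scale $s$ with probability about $\exp(-\int^s\sqrt{\mu/\ell})$, and this must offset the area $e^{2s}$. To achieve this at every scale one takes $\mu=4\ell$, whose integral is $N_*(e^s)+O(s)$. For a single $n$ it is cheaper to take $\mu$ proportional to $1/\ell$. This costs $4\log^2n/\log\log n$ followers, and a quarter of that at a corner.

\section{Democracy and an energy inequality}\label{sec:energy}

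The first lemma is a variant of an observation in \cite{FD}.

\begin{lemma}\label{lem:rec}
If a stable perturbation is not weakly democratic, then $Q$ has an invariant probability $u>0$.
\end{lemma}

\begin{proof}
Choose $x$ with $\limsup\tilde\pi^{(n)}_x=\delta>0$. The rows of $Q$ have finite support. So for fixed $t$ and large $n$, the first $t$ steps from $x$ have the same law under $Q$ and $\tilde P^{(n)}$. Hence $\E^Q_x\min(\tau_x^+,t)\le1/\delta$ for all $t$, and the irreducible matrix $Q$ is positive recurrent.
\end{proof}

\begin{lemma}\label{lem:picone}
Let $v,\phi\ge0$ be functions on $\Z^2$. Suppose that $\phi$ has finite support, and that $v>0$ and $\Delta v\le0$ wherever $\phi>0$. Then
\[
\sum_{xy:\ \phi(x)\phi(y)>0}\phi(x)\phi(y)\,\bigl(\nabla\log(v/\phi)\bigr)^2\le\D(\phi).
\]
\end{lemma}

\begin{proof}
Let $h=\phi^2/v$ where $\phi>0$, and $h=0$ elsewhere. Then $\D(v,h)=-\sum h\,\Delta v\ge0$. If $\phi$ vanishes at an end of an edge, then $\nabla v\,\nabla h\le(\nabla\phi)^2$ on that edge. On any other edge $xy$,
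\[
\nabla v\,\nabla h=(\nabla\phi)^2-2\phi(x)\phi(y)\bigl(\cosh(\nabla\log(v/\phi))-1\bigr).
\]
Sum over the edges and use $2(\cosh t-1)\ge t^2$.
\end{proof}

We integrate this gradient bound along the current flowing out of the origin.

\begin{proposition}\label{prop:drop}
For each large $R$ there is a probability vector $\nu_R\le CR^{-2}$, supported in $B_R\setminus B_{cR}$, with the following property. Let $v,\phi$ be as in Lemma \ref{lem:picone} and let $g$ be any real function. Divide the edges inside $B_R$ into good and bad ones so that $\phi>0$ and $g=\log(v/\phi)$ at both ends of each good edge. Then
\[
2\pi\Bigl(g(0)-\sum_x\nu_R(x)g(x)\Bigr)\le\sqrt{\D(\phi)\,\Sigma_{\rm good}}+\Sigma_{\rm bad},
\]
where
\[
\Sigma_{\rm good}=\sum_{xy\ {\rm good}}\frac{(\nabla a)^2}{\phi(x)\phi(y)},\qquad
\Sigma_{\rm bad}=\sum_{xy\ {\rm bad}}|\nabla a|\,|\nabla g| .
\]
\end{proposition}

\begin{proof}
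Fix a concave $C^2$ function $h$ with $h'=1$ on $(-\infty,-1]$ and $h'=0$ on $[0,\infty)$. Put $a_R=h(a-\kappa-\log(R/3))$. This function is constant outside $B_{R/2}$, differs from $a$ by a constant on $B_{R/10}$, and satisfies $|\nabla a_R|\le|\nabla a|$. As $a$ is harmonic off the origin, Taylor's formula gives $0\le-\Delta a_R\le CR^{-2}$ there. Since $\sum\Delta a_R=0$, we can write $\Delta a_R=2\pi(\1_{\{0\}}-\nu_R)$ with $\nu_R$ as described.

The left side of the claimed inequality is $-\D(a_R,g)$, which is at most the sum of $|\nabla a||\nabla g|$ over the edges inside $B_R$. On the good edges apply the Cauchy--Schwarz inequality and Lemma \ref{lem:picone}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}(a)]
Suppose that weak democracy fails. Take $u$ from Lemma \ref{lem:rec} and let $v=u\1_{W^c}$. For $x\notin W$, invariance gives $v(x)\ge\frac14\sum_{y\sim x}v(y)$. Thus $\Delta v\le0$ off $W$, and $|\nabla\log v|\le\log4$ on edges that avoid $W$. Let $R=e^S\to\infty$. We write $O_Q(1)$ for quantities bounded in terms of $W$ and $Q$, uniformly in $R$.

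\emph{Step 1: extending $\log v$ across $W$.} Call $x$ \emph{exposed} if the horizontal segment with center $x$ and half-length $|x|^{1/5}$ avoids $W$. For large $|x|$, the ball $B_{2|x|}$ contains at most $k=\lfloor3\log^2|x|\rfloor$ points of $W$. So among any $k+1$ consecutive rows, or columns, one has no point of $W$ in this ball. In particular there is an exposed vertex within distance $k$ of $x$.

For every $x$, let $\hat x$ be a nearest exposed vertex, and put $\psi(x)=\log v(\hat x)$. Let $y\sim x$ with $|x|$ large. We can go from $\hat x$ horizontally to a free column within distance $k$ of $x$, then along that column, and then horizontally to $\hat y$. This path avoids $W$ and has length $O(k)$. Hence
\begin{equation}\label{eq:psi}
|\psi(x)-\psi(y)|\le C\log^2|x| .
\end{equation}
On the support of $\nu_R$ the map $x\mapsto\hat x$ is at most $CS^4$-to-one. Jensen's inequality and $\sum v\le1$ give
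\begin{equation}\label{eq:jensen}
\sum_x\nu_R(x)\psi(x)\le\log\sum_x\nu_R(x)v(\hat x)\le-2S+4\log S+C .
\end{equation}

\emph{Step 2: the test function.} For $w\in W$ let $s_w=\log\max(\|w\|_\infty,3)$ and $\phi_w=\gamma_{\ell(s_w)}(\cdot-w)$. For large $|w|$, we have $\phi_w=1$ at distance more than $C|w|/\sqrt{s_w}$ from $w$. Define
\[
\varphi=\min_w\phi_w,\qquad\phi=\min(\zeta_R,\varphi),\qquad g=\psi-\log\max(\varphi,\tfrac14),
\]
where an empty minimum is $1$. Then $\phi$ vanishes on $W$. For large $R$, only the $w$ with $s_w\le S+2$ affect $\varphi$ on $B_{2R}$.

For large $s$, the number of $w$ with $s_w\le s$ is at most $2s^2-2s\log s-C_0s$. The derivative of this bound is $4\ell(s)-2-C_0$. Since $1/\ell(s)$ and $s^{-2}$ are decreasing and $\ell(s)\le s$, integration by parts yields
\begin{equation}\label{eq:count}
\sum_{s_w\le S+2}\frac1{\ell(s_w)}\le4S-C_0\log S+O_Q(1),\qquad
\sum_{s_w\le S+2}\frac1{s_w^2}\le4\log S+O_Q(1).
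\end{equation}
The energy of a minimum is at most the sum of the energies. So by \eqref{eq:well},
\[
\D(\phi)\le2\pi(4S-C_0\log S)+O_Q(1).
\]

\emph{Step 3: good and bad edges.} Call an edge inside $B_R$ good if both ends are exposed and satisfy $\varphi\ge\frac14$. There $g=\log(v/\phi)$, as required. By \eqref{eq:a}, and since $\frac15<\frac14$, a vertex of large norm that is not exposed has $\varphi<\frac14$. So by \eqref{eq:well}, apart from a fixed finite set of edges, every bad edge lies within distance $C|w|^{1/4}$ of some $w\in W$. With \eqref{eq:psi} this gives
\[
\Sigma_{\rm bad}\le O_Q(1)+C\sum_{w\in W}s_w^2e^{-s_w/2}=O_Q(1).
\]
On a good edge,
\begin{equation}\label{eq:inv}
\frac1{\varphi(x)\varphi(y)}\le1+16\sum_w\bigl(2-\phi_w(x)-\phi_w(y)\bigr).
\end{equation}
The sum of $(\nabla a)^2$ over the edges inside $B_R$ is at most $2\pi S+C$, by the first bound in \eqref{eq:well} with $t=S+C$. By the second bound, the term of a distant $w$ in \eqref{eq:inv} contributes at most $C|w|^{-2}e^{2\ell(s_w)}/\ell(s_w)\le Cs_w^{-2}$ to $\Sigma_{\rm good}$. Thus \eqref{eq:count} gives
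\[
\Sigma_{\rm good}\le2\pi(S+C\log S)+O_Q(1),
\]
with $C$ independent of $C_0$.

Proposition \ref{prop:drop} and the inequality $\sqrt{XY}\le X/4+Y$ now show that
\[
g(0)-\sum_x\nu_R(x)g(x)\le2S-(C_0/4-C)\log S+O_Q(1).
\]
By \eqref{eq:jensen}, the left side is at least $2S-4\log S-O_Q(1)$. This is a contradiction once $C_0>4(C+4)$.
\end{proof}

For Theorem \ref{thm:dem} we multiply the test function by a radial weight, chosen so that a perturbed agent costs the same energy wherever it is.

\begin{proof}[Proof of Theorem \ref{thm:dem}(a)]
Here constants may depend on $\eta$. Let $W$ be the set of perturbed rows, $S=\log n$ and $K=4k_n$. Put $v(x)=\tilde\pi^{(n)}_x/d_x$ off $W$, and $v(x)=\eta\tilde\pi^{(n)}_x/d_x$ on $W$. Invariance gives
\[
\tilde\pi^{(n)}_x\ge\sum_{y\in V_n,\ y\sim x}v(y)\qquad(x\in V_n).
\]
Extend $v$ to $\Z^2$ by repeated reflection in the lines $x_i=\pm(n+\frac12)$. Then $|\nabla\log v|\le\log(4/\eta)$ on all edges, and $\Delta v\le0$ off the images of $W$.

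Translate so that an agent of largest weight is at the origin, and let $Z$ be the set of images of $W$ in $B_{2n}$. Each vertex has at most four images in this ball. Hence $|Z|\le K$ and $\sum_{B_{2n}}v\le4$. Define
\[
L(x)=\max\bigl(1,\log(|x|/\sqrt K)\bigr),\qquad\phi_w=\gamma_{L(w)}(\cdot-w),\qquad\varphi=\min_{w\in Z}\phi_w,
\]
\[
\phi=\zeta_n\sqrt L\,\varphi,\qquad g=\log v-\tfrac12\log L-\log\max(\varphi,\tfrac14).
\]
Then $|\nabla g|\le C$. An edge with an end in $\{\phi_w<1\}$ lies within distance $C\max(1,|w|/\sqrt K)$ of $w$. On such an edge,
\begin{equation}\label{eq:near}
L\le L(w)+C/\sqrt K\qquad\text{and}\qquad|\nabla a|\le Ce^{-L(w)}/\sqrt K ,
\end{equation}
the second bound holding provided that the edge avoids $B_{\sqrt K}$.

We have $\D(\zeta_n\sqrt L)\le CS=o(K)$. The product rule, the triangle inequality, \eqref{eq:well} and \eqref{eq:near} therefore give
\[
\sqrt{\D(\phi)}\le\sqrt{CS}+\Bigl((1+o(1))\sum_{w\in Z}L(w)\D(\phi_w)\Bigr)^{1/2}\le\sqrt{(2\pi+o(1))K}.
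\]

Take $R=n$, and call an edge good if both ends lie outside $B_{\sqrt K}$ and satisfy $\varphi\ge\frac14$. The edges meeting $B_{\sqrt K}$ contribute $O(\sqrt K)$ to $\Sigma_{\rm bad}$. Each $w$ is responsible for at most $Ce^{L(w)/2}$ other bad edges, which contribute $O(1/\sqrt K)$ by \eqref{eq:near}. So $\Sigma_{\rm bad}=O(\sqrt K)$.

For the good edges we use \eqref{eq:inv} again. By \eqref{eq:well} and \eqref{eq:near}, the term of each $w$ contributes $O(1/K)$. By \eqref{eq:a},
\[
\Sigma_{\rm good}\le C+(1+o(1))\sum_{\sqrt K<|x|\le n}\frac1{|x|^2L(x)}=(2\pi+o(1))\log S .
\]
Proposition \ref{prop:drop} now yields
\[
g(0)-\sum_x\nu_n(x)g(x)\le(1+o(1))\sqrt{K\log S}=(2\sqrt\alpha+o(1))S .
\]
Finally, $g(0)\ge\log\|\tilde\pi^{(n)}\|_\infty-C$, while $\sum\nu_ng\le-2S+C$ by Jensen's inequality.
\end{proof}

\section{Rings of followers and hitting times}\label{sec:rings}

Both examples come from one family of sets, made of equally spaced points on concentric circles. In this section we use the shifted lattice $\Lambda=\Z^2+(\frac12,\frac12)\subset\mathbb C$. Its reflections in the coordinate axes will take care of the corner. For $\lambda\ge2$ put
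\[
F(s)=s^\lambda e^{2s},\qquad H(s)=F(s)/s,\qquad\omega(s)=F'(s)/F(s)=2+\lambda/s .
\]

\begin{proposition}\label{prop:rings}
There are absolute constants $A,t_*$ with the following property. Let $\lambda\ge2$, $t_0=\max(t_*,\log^2\lambda)$ and $\mu=\omega^2(\ell+A)$. There are a set $W_\lambda$ and a function $f$ on $\{x\in\Lambda:|x|\ge e^{t_0}\}$, both symmetric in the coordinate axes, such that, with $s=\log|x|$:
\begin{enumerate}
\item[(i)] $|W_\lambda\cap B_{e^t}|\le\int_{t_0}^{t+1}\mu$ for $t\ge t_0$;
\item[(ii)] $H(s)\le f(x)\le2F(s)$ for $s\ge t_0$;
\item[(iii)] $\Delta f(x)\le f(x)\1_{W_\lambda}(x)-5$ for $s\ge t_0+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We shall choose $A$ large, and then $t_*\ge A$ large. Implied constants do not depend on $A$, $t_*$ or $\lambda$. For $s\ge t_0$ we have $2\le\omega(s)\le e^{\sqrt s}$.

\emph{Step 1: the rings.} Let $m(t)=\omega(t)\sqrt t$. Then $\mu\asymp m^2$, and $m$ changes by a bounded factor on unit intervals. Define $m_j$ and $I_j=[t_j,t_{j+1}]$ recursively for $j\ge0$ by
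\[
m_j=4\lceil m(t_j)\rceil,\qquad\int_{I_j}\mu=m_j .
\]
Then $|I_j|\asymp1/m_j$, $|I_j|\le\frac12$ and $t_j\to\infty$. On $I_j$, both $F$ and
\[
F''=\bigl(4+4\lambda/s+\lambda(\lambda-1)/s^2\bigr)F\le\omega^2F
\]
vary by a factor $1+O(t_j^{-1/2})$. Let $m_jq_j$ be the mass of the measure $F''(s)\,ds$ on $I_j$, and let $s_j$ be its barycenter, which lies in the middle third of $I_j$. Since $1/F$ is convex, Jensen's inequality gives
\[
m_j\ge(\ell(t_j)+A)\int_{I_j}\frac{F''}F\ge(\ell(t_j)+A)\frac{m_jq_j}{F(s_j)} .
\]
Consequently
\begin{equation}\label{eq:q}
q_j\le\frac{F(s_j)}{\ell(t_j)+A}\le2H(s)\qquad(s\in I_j).
\end{equation}

Ring $j$ consists of the $m_j$ zeros of $1+(ze^{-s_j})^{m_j}$. Let $\rho_j=e^{s_j}/m_j$, so that $0.9s_j\le\log\rho_j\le\ell(t_j)$. Around each point $p$ of ring $j$ take the disc $D_p$ of radius $c\rho_j$. For small $c$ these discs are disjoint, avoid the axes, and lie in the annulus $\log|z|\in I_j$. Let $w_p$ be a point of $\Lambda$ nearest to $p$, with ties broken symmetrically. The set $W_\lambda$ of all the $w_p$ satisfies (i).

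\emph{Step 2: a harmonic function with poles on the rings.} Define
\[
U(z)=F(t_0)+F'(t_0)(\log|z|-t_0)+\sum_iq_i\log\bigl|1+(ze^{-s_i})^{m_i}\bigr| .
\]
Let $s=\log|z|\in I_j$, and let $d(z)$ be the distance from $z$ to ring $j$, so that $d(z)\le C\rho_j$. We claim that
\begin{equation}\label{eq:U}
U(z)=F(s)+q_j\log(d(z)/\rho_j)+O(H(s)).
\end{equation}
The $i$th logarithm in $U$ equals $m_i(s-s_i)^++\log|1+\xi_i|$, where $\xi_i=(ze^{-s_i})^{\pm m_i}$ has modulus $e^{-m_i|s-s_i|}$. Compare the radial terms with
\[
F(s)=F(t_0)+F'(t_0)(s-t_0)+\sum_i\int_{I_i}(s-t)^+F''(t)\,dt .
\]
They agree for $i\ne j$, by the choice of $q_i$ and $s_i$. For $i=j$ they differ by at most $|I_j|m_jq_j=O(H(s))$. Next, $\xi_j=-(z/p)^{\pm m_j}$ for the point $p$ of ring $j$ nearest to $z$, so $|1+\xi_j|\asymp d(z)/\rho_j$.

For $i\ne j$ we have $m_i|s-s_i|\ge c$, and hence $\bigl|\log|1+\xi_i|\bigr|\le Ce^{-m_i|s-s_i|}$. Moreover
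\[
H(s_i)\le H(s)e^{m_i|s-s_i|/2}.
\]
This is clear if $s_i\le s$. Otherwise $\log(s_i/s)\le(s_i-s)/\sqrt{ss_i}$, so that
\[
\log\frac{H(s_i)}{H(s)}\le(2+\lambda/\sqrt{t_i})(s_i-s)\le m(t_i)(s_i-s).
\]
By \eqref{eq:q}, the terms $q_i\log|1+\xi_i|$ with $i\neq j$ therefore have absolute sum at most
\[
CH(s)\sum_ie^{-m_i|s-s_i|/2}\le CH(s)\int_{t_0}^\infty m(t)e^{-cm(t)|s-t|}\,dt\le CH(s).
\]
For the last inequality, note that $m(t)\asymp m(s)$ when $|t-s|\le1$, and that elsewhere the integrand is $O(e^{-c|t-s|/2})$. This proves \eqref{eq:U}. The same estimates give locally uniform convergence, so $U$ is harmonic in $|z|>e^{t_0}$ away from the rings.

\emph{Step 3: passing to the lattice.} We replace each pole by the lattice potential kernel, and subtract $H$ to absorb the discretization error. Let $\theta D_p$ be the disc $D_p$ dilated by $\theta$ about $p$. Let $\chi_p$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on $\frac13D_p$ and to $0$ outside $\frac23D_p$, obtained by scaling $\zeta$. Put
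\[
e_p(x)=a(x-w_p)-\kappa-\log|x-p|,
\]
\[
f(x)=U(x)-H(\log|x|)+\sum_j\sum_{p\text{ in ring }j}q_j\chi_p(x)e_p(x).
\]
If $x=p$, the two singular logarithms cancel and $f(x)$ is defined accordingly. From \eqref{eq:a} and \eqref{eq:U}, for $s=\log|x|\in I_j$,
\[
f(x)=F(s)-q_j\log\frac{\rho_j}{\max(d(x),1)}+O(H(s)).
\]
In particular $f(x)\le2F(s)$. If $d(x)\ge\sqrt{\rho_j}$, then \eqref{eq:q} gives
\[
f(x)\ge F(s)-\tfrac12F(s_j)-CH(s)\ge\tfrac13F(s).
\]
If $d(x)<\sqrt{\rho_j}$, then $|s-s_j|\le Ce^{-s/2}$ and $F(s)=F(s_j)+O(H(s))$. Now \eqref{eq:q} gives
\[
f(x)\ge\frac{A\,F(s_j)}{\ell(t_j)+A}-CH(s)\ge(A/3-C)H(s).
\]
Choose $A$, and then $t_*$, so that $f(x)\ge4\pi H(s)$ in both cases. This proves (ii), and also $2\pi q_j\le f(x)$.

\emph{Step 4: the Laplacian.} Let $s=\log|x|\in I_j$ with $s\ge t_0+1$. A function that is harmonic and bounded by $M$ on a disc of large radius $\rho$ has discrete Laplacian $O(M\rho^{-4})$ at the center. This follows from Taylor's formula and the interior derivative estimates.

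Suppose that $x\in\frac14D_p$ for some $p$. At $x$ and its neighbors, $f+H(\log|\cdot|)$ is the sum of $q_j(a(\cdot-w_p)-\kappa)$ and $U-q_j\log|\cdot-p|$. By \eqref{eq:U}, the latter function is harmonic and $O(F(s))$ on $D_p$.

For any other $x$, the function $U$ itself is harmonic and $O(F(s))$ on a disc of radius comparable to $\rho_j$ around $x$. If also $x\in D_p$, then at $x$ we have $e_p=O(\rho_j^{-1})$, $\nabla e_p=O(\rho_j^{-2})$ and $\Delta e_p=O(\rho_j^{-4})$. The last bound uses that $a$ is exactly harmonic off the origin. The product rule gives $\Delta(\chi_pe_p)(x)=O(\rho_j^{-3})$.

Finally, the discrete Laplacian of $H(\log|\cdot|)$ at $x$ is $H''(s)e^{-2s}+O(\omega^4H(s)e^{-4s})$, and $H''\ge4H$. Altogether,
\begin{align*}
\Delta f(x)&\le2\pi q_j\1_{W_\lambda}(x)-4H(s)e^{-2s}+O\bigl(F(s)\rho_j^{-3}+\omega^4H(s)e^{-4s}\bigr)\\
&\le f(x)\1_{W_\lambda}(x)-3s^{\lambda-1}
\end{align*}
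when $t_*$ is large. This proves (iii).
\end{proof}

The function $f$ is a Lyapunov function for the walk with followers.

\begin{proposition}\label{prop:time}
Let $o=(\frac12,\frac12)$, and let $V\subset\Lambda$ be a translate of $V_n$ with $o$ as its center or its lower left corner. Let $t_0+3\le T\le\log n-1$. Perturb the walk on $V$ by any set of followers of $o$ containing $W_\lambda\cap V\cap B_{e^T}$. Then
\[
\E_x\tau_o\le Ct_0F(t_0+3)\Bigl(1+\frac{n^2\log n}{H(T)}\Bigr)\qquad\text{for }x\in V,\ |x|\le e^{t_0+1}.
\]
\end{proposition}

\begin{proof}
By Example \ref{ex:follow} we may assume that there are no other followers. Set $f(o)=0$, and let $\Omega=\{x\in V:e^{t_0+1}<|x|\le e^T\}$. For $x\in\Omega$, a lattice neighbor outside $V$ is a mirror image of $x$, and so contributes zero to $\Delta f(x)$. The expected increment of $f$ from $x$ is therefore $(\Delta f(x)-f(x))/(d_x+1)$ at a follower, and $\Delta f(x)/d_x$ otherwise. By Proposition \ref{prop:rings}(iii), both are at most $-1$.

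Divide the walk into rounds, each starting in $B_{e^{t_0+1}}$ and having up to three phases.

First run the walk until it hits $o$ or leaves $B_{e^{t_0+2}}$. This takes mean time at most $Ce^{2t_0}$, and ends at $o$ with probability at least $c/t_0$. For the planar walk, these bounds follow by optional stopping applied to $|x|^2$ and $a(x-o)$. The walk in the quadrant is the planar walk folded in the axes, with idle steps deleted. Neither folding nor adding followers worsens the two bounds.

If $o$ was not hit, run the walk until it leaves $\Omega$. At the start of this phase $f\le2F(t_0+3)$, and $f\ge0$ throughout it. By optional stopping, the phase has mean length at most $2F(t_0+3)$, and it ends outside $B_{e^T}$ with probability at most $2F(t_0+3)/H(T)$.

In that last case, run the walk until it hits $o$. By \eqref{eq:hit} and Example \ref{ex:follow}, this takes mean time at most $Cn^2\log n$.

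These bounds hold uniformly in the starting point of a round, and the expected number of rounds is at most $Ct_0$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}(b)]
Take $\lambda=2$ and $W=W_2-o\subset\Z^2$. Then $t_0$ is an absolute constant and $\mu(s)=4s-2\log s+O(1)$. Proposition \ref{prop:rings}(i) with $t=\log n+1$ gives $|W\cap V_n|\le N_*(n)+C\log n$.

For large $n$, apply Proposition \ref{prop:time} with $T=\log n-1$. Since $H(T)\asymp n^2\log n$, the mean hitting time of the origin from its neighbors is bounded uniformly in $n$. So is its mean return time $1/\tilde\pi^{(n)}_0$. Enlarging $C_0$ does not affect part (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dem}(b)]
Fix $0<\alpha'<\alpha$, and put
\[
S=\log n,\qquad\lambda=\frac{2\sqrt{\alpha'}\,S}{\log S},\qquad T=\frac S{\log S},\qquad r=\Bigl\lceil\frac S{(\log S)^{2/3}}\Bigr\rceil .
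\]
Place the grid $V$ with $o$ at its lower left corner. The followers are the points of $W_\lambda\cap V\cap B_{e^T}$, together with all agents other than $o$ within graph distance $r$ of $o$. For large $n$ we have $t_0=\log^2\lambda$, and $\ell(s)+A\le s$ for $s\ge t_0$. By symmetry and Proposition \ref{prop:rings}(i), the number of followers is at most
\[
\frac14\int_{t_0}^{T+1}(2+\lambda/s)^2s\,ds+O(r^2)\le\frac{\lambda^2\log S}4+O(T^2+\lambda T+r^2)=(\alpha'+o(1))\frac{S^2}{\log S}\le k_n .
\]

Start the walk at $o$. For $1\le t\le r$, the probability that $\tau_o^+>t$ is at most $(4/5)^{t-1}$. At time $r$ the walk is still in $B_{e^{t_0+1}}$. Moreover,
\[
\log\bigl(t_0F(t_0+3)\bigr)=O(\lambda\log\log S+\log^2S)=o(r).
\]
Proposition \ref{prop:time} and the Markov property at time $r$ therefore give, for large $n$,
\[
\E_o\tau_o^+\le C\Bigl(1+\frac{n^2\log n}{H(T)}\Bigr)\le C\bigl(1+n^{2-2\sqrt{\alpha'}+o(1)}\bigr),
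\]
where we used $H(T)\ge T^{\lambda-1}=n^{2\sqrt{\alpha'}-o(1)}$. If $\alpha>1$, choose $\alpha'>1$. Otherwise let $\alpha'$ increase to $\alpha$ sufficiently slowly with $n$.
\end{proof}

\section{Perturbations with short links}\label{sec:short}

When the links are short, the invariant probability is the real part of a function that is discrete analytic outside a set of small length. Positivity lets us map this function into the unit disc. A Cauchy formula then shows that it is nearly constant at each scale, which is incompatible with summability.

\begin{proof}[Proof of Theorem \ref{thm:short}]
Suppose that $\mathcal L(n)\le\varepsilon n$ for all large $n$, where $0<\varepsilon\le\frac14$, and that weak democracy fails. Take $u$ from Lemma \ref{lem:rec}.

\emph{Step 1: the conjugate function.} Route each link $x\to y$ of $Q$ along a shortest lattice path. Let $Z$ consist of $W$, its lattice neighbors, and the vertices on the paths of links leaving $W$. A link from a distant $w$ has length at most $\varepsilon\|w\|_\infty$. Hence every edge is used by finitely many paths, and $|Z\cap V_m|\le C\varepsilon m$ for large $m$.

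Off $Z$ we have $\Delta u=0$, so $|\nabla\log u|\le\log4$ on edges that avoid $Z$. Lemma \ref{lem:picone} with $\phi=\zeta_m\1_{Z^c}$ gives, for large $m$,
\begin{equation}\label{eq:logu}
\sum_{\text{edges inside }B_m\setminus Z}(\nabla\log u)^2\le C+4|Z\cap B_{2m}|\le C\varepsilon m .
\end{equation}

Identify $\Z^2$ with a subset of $\mathbb C$, and write
\[
\partial_1h(z)=h(z+\tfrac12)-h(z-\tfrac12),\qquad\partial_2h(z)=h(z+\tfrac i2)-h(z-\tfrac i2).
\]
Send the amount $4u(x)Q_{xy}$ along the path of each link $x\to y$. The resulting lattice flow has zero divergence everywhere, because $u$ is invariant. On an edge $xy$ that avoids $Z$, the net flow from $x$ to $y$ is $u(x)-u(y)$. A divergence-free flow in the plane is the rotated gradient of a function on the faces. So there is a real function $u^*$ on the face centers such that
\[
\partial_1u=\partial_2u^*\qquad\text{and}\qquad\partial_2u=-\partial_1u^*
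\]
at the midpoints of the horizontal and the vertical edges, respectively, that avoid $Z$.

Define $\Psi$ at the midpoint of each edge as follows. Its real part is the mean of $u$ over the two ends, and its imaginary part is the mean of $u^*$ over the two adjacent faces. Then $\Re\Psi>0$.

A vertex or face center $z$ has four edges with midpoints $z\pm\frac12$ and $z\pm\frac i2$. Call $z$ \emph{regular} if all four avoid $Z$. In that case let $X$ be the mean of $\partial_1u$ over the two horizontal edges, and $Y$ the mean of $\partial_2u$ over the two vertical ones. Substitution gives $\partial_1\Psi(z)=X-iY$ and $\partial_2\Psi(z)=Y+iX$. Thus
\begin{equation}\label{eq:CR}
(\partial_2-i\partial_1)\Psi(z)=0\qquad\text{at regular }z.
\end{equation}

\emph{Step 2: mapping into the disc.} For $\Re\beta>0$ put
\[
M_\beta(\xi)=\frac{\xi-\beta}{\xi+\bar\beta},\qquad G=M_\beta\circ\Psi,\qquad\Gamma=(\partial_2-i\partial_1)G .
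\]
The map $M_\beta$ sends the right half-plane into the unit disc. So $|\Gamma|\le4$, and $|M_\beta''(\xi)|\le2/(\Re\xi)^2$ by Cauchy's estimate.

Let $z$ be regular, and let $\sigma(z)^2$ be the sum of $(\nabla\log u)^2$ over its four edges. The values of $u$ on these edges are comparable to a single number $u_z$. The four values of $\Psi$ have real parts comparable to $u_z$, and differ by $O(u_z\sigma(z))$. Expand $M_\beta$ around one of them. The linear term of $\Gamma(z)$ vanishes by \eqref{eq:CR}, so $|\Gamma(z)|\le C\sigma(z)^2$. Together with \eqref{eq:logu} and the bound on $|Z\cap V_m|$, this gives
\begin{equation}\label{eq:Gamma}
\sum_{|z|\le m}|\Gamma(z)|\le C\varepsilon m\qquad(m\ge m_0),
\end{equation}
where $m_0$ does not depend on $\beta$.

\emph{Step 3: a Cauchy formula.} Let $G_1(x)=G(x+\frac12)$ for $x\in\Z^2$. Since $\partial_1^2+\partial_2^2=\Delta$, we have
\[
\Delta G_1(x)=(\partial_2+i\partial_1)\Gamma(x+\tfrac12).
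\]
Fix $n\ge m_0$ and $x,y\in V_n$, and let $b=a(\cdot-x)-a(\cdot-y)$. By \eqref{eq:a}, $b=O(n/|z|)$ and $\nabla b=O(n/|z|^2)$ at points $z$ with $|z|\ge3n$. Since $G_1$ is bounded,
\[
2\pi\bigl(G_1(x)-G_1(y)\bigr)=\lim_{R\to\infty}\sum G_1\,\Delta(\zeta_Rb)=\lim_{R\to\infty}\sum\zeta_Rb\,\Delta G_1 ;
\]
the cutoff introduces an error $O(nR^{-3})$ at each of $O(R^2)$ points. Now sum by parts. The terms containing $\nabla\zeta_R$ vanish in the limit by \eqref{eq:Gamma}, and we obtain
\[
|G_1(x)-G_1(y)|\le C\sum_{|z|\le4n}\Bigl(\frac{|\Gamma(z)|}{1+|z-x|}+\frac{|\Gamma(z)|}{1+|z-y|}\Bigr)+Cn\sum_{|z|>4n}\frac{|\Gamma(z)|}{|z|^2}.
\]
The average of $1/(1+|z-x|)$ over $x\in V_n$ is $O(1/n)$. Applying \eqref{eq:Gamma}, on dyadic annuli for the last sum, we conclude that for every $\beta$
\begin{equation}\label{eq:osc}
\frac1{|V_n|^2}\sum_{x,y\in V_n}|G_1(x)-G_1(y)|\le C\varepsilon .
\end{equation}

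\emph{Step 4: centering.} The function
\[
\beta\longmapsto\sum_{x\in V_n}\log\frac{\beta+\bar\beta}{|\Psi(x+\frac12)+\bar\beta|^2}
\]
tends to $-\infty$ as $\beta$ leaves the compact subsets of the open right half-plane. It therefore has a maximum point $\beta_n$. Its derivative with respect to $\bar\beta$ is $(\beta+\bar\beta)^{-1}\sum_{V_n}G_1$. So for $\beta=\beta_n$ the mean of $G_1$ over $V_n$ is zero, and by \eqref{eq:osc} the mean of $|G_1|$ is at most $C\varepsilon$.

Take $\varepsilon=\varepsilon_0$ with $C\varepsilon_0\le\frac1{100}$. Then $|G_1(x)|\le\frac1{10}$ for at least nine tenths of the $x\in V_n$. At these points
\[
\frac{\Re\Psi(x+\frac12)}{\Re\beta_n}=\Re\frac{1+G_1(x)}{1-G_1(x)}\in\Bigl[\frac9{11},\frac{11}9\Bigr].
\]
Since $|V_{2n}|\le4|V_n|$, some $x\in V_n$ has this property for both $n$ and $2n$. Hence $\Re\beta_{2n}\ge\frac12\Re\beta_n$ for all $n\ge m_0$, and $n^2\Re\beta_n$ is unbounded. This contradicts
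\[
1\ge\sum_{x\in V_n}\Re\Psi(x+\tfrac12)\ge cn^2\Re\beta_n .\qedhere
\]
\end{proof}

\section{Conclusions and further problems}

On the planar grid, the finite perturbed set of \cite{FD} can be replaced by a growing one, up to the thresholds in Theorems \ref{thm:weak}--\ref{thm:short} and no further. The proofs of Theorems \ref{thm:weak}(a) and \ref{thm:short} give slightly more than is stated: under their hypotheses the limit matrix is not positive recurrent. We leave three questions open.
\begin{enumerate}
\item[(a)] Is there a sharp coefficient of $\log n$ in Theorem \ref{thm:weak}? The local arrangement of the followers should matter at this order. We expect a triangular lattice in logarithmic polar coordinates to be optimal.
\item[(b)] What is the best constant in Theorem \ref{thm:short} when only grid links are allowed?
\item[(c)] Step 1 of Section \ref{sec:short} relies on planarity. Does Theorem \ref{thm:short} hold for nonplanar Cayley graphs of $\Z^2$?
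\end{enumerate}

\end{document}
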